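# On the Number of Observations Needed for a Maximum-Likelihood Estimate of a Normal Mixture

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

Consider the densities on $\mathbb{R}^n$ of the form

$$p(x)=\sum_{i=1}^m\alpha_i\,p_i(x),\qquad \alpha_i>0,\quad \sum_{i=1}^m\alpha_i=1,$$

where $p_i$ is normal with mean $\mu_i$ and positive-definite covariance $\Sigma_i$. Given observations $x_1,\dots,x_N$, taking $N_0$ distinct values, put

$$L=\sum_{k=1}^N\log p(x_k).$$

This function is unbounded when $m\ge2$, so a maximum-likelihood estimate is understood to be a local maximum of $L$. We call a local maximum *strict* if $L$ is smaller at all other nearby parameters, and *nondegenerate* if the Hessian there is negative-definite. With $r_{ik}=\alpha_ip_i(x_k)/p(x_k)$, every local maximum satisfies the likelihood equations

$$\alpha_i=\frac1N\sum_k r_{ik},\qquad \mu_i=\frac{\sum_k r_{ik}x_k}{\sum_k r_{ik}},\qquad \Sigma_i=\frac{\sum_k r_{ik}(x_k-\mu_i)(x_k-\mu_i)^T}{\sum_k r_{ik}}. \tag{1}$$

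Repeated substitution in (1) is the EM algorithm [7]. Each step increases $L$ except at a fixed point. Hence any limit to which the algorithm converges from all nearby starting values is a strict local maximum. We ask how many observations are needed for such a limit to exist.

Peters and Walker [20] obtained a locally attracting, consistent estimate as $N\to\infty$. Day [6] noticed that small groups of observations can produce further local maxima, and Améndola, Drton, and Sturmfels [1] showed that (1) can have arbitrarily many nontrivial solutions. Hathaway [11] secured existence by constraining the variances. For known covariances, Lindsay [17] proved that the nonparametric estimate needs at most $N_0$ components; its generic behavior is studied in [21] and [23]. For a single normal population with a structured covariance, the least sample size that permits an estimate has been studied extensively under the name of the maximum-likelihood threshold [3], [4], [8], [9]. That work rests on concavity properties which $L$ lacks. To our knowledge, the threshold has not been determined for mixtures with unknown component covariances.

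Our starting point is a note of Walker [22]. He found that, at a solution of (1), the derivative of the iteration for the means is $I-Q$, where $Q$ is a sum of $N$ operators of rank one. This led him to the hypothesis $N\ge mn$. His proof that $Q$ is then nonsingular treats the parameters as independent of the sample. At a solution of (1) the $N$ vectors involved sum to zero, so $Q$ is in fact singular when $N=mn$. We use his identity in the opposite direction, as an obstruction to the existence of an estimate, and obtain the following results.

* **The threshold.** No sample with fewer than $m(n+1)$ distinct values has a strict local maximum. For every $N\ge m(n+1)$, an open set of samples has one. More generally, under any affine constraints on the inverse covariances, the least sample size that permits a strict local maximum is the same as if the component of every observation were known (Theorem 1).
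* **Maxima that are not strict.** Every local maximum requires $N_0>mn$. The full bound $m(n+1)$ holds if $n\ge4m+3$, or if the components are distinct and $m=2$ or $n=1$ (Theorem 2). We do not settle the remaining cases.
* **No sample size gives existence with probability 1.** If $m\ge2$ and $N\ge n+2$, one sufficiently distant observation in a generic direction destroys *all* local maxima, provided the other observations are in general position (Theorem 3).
* **The threshold is sharp for random samples in high dimension.** Fix $m\ge 2$ and let $n\to\infty$. Sample from a normal mixture with weights bounded below, covariances between $I$ and $2I$, and means of length $O(\sqrt n)$. There is no local maximum at $N=m(n+1)-1$. With one more observation there are exponentially many, with probability tending to 1 (Theorems 2 and 4).

The lower bound is not a matter of allotting $n+1$ points to each covariance. Every observation contributes to every component in (1), and the equations do have solutions with distinct components below the threshold. For the sample $-1,0,1$, take weights $\frac12$, means $\pm\mu$ with $\mu=\frac23\tanh\tau$, and variances $\frac23-\mu^2$, where $\tau$ is a positive root of $\tau(1-\frac23\tanh^2\tau)=\tanh\tau$. Theorem 1 says that such sharing of observations can never produce a strict local maximum.

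## 2. Preliminary discussion.

It is convenient to drop the constraint $\sum\alpha_i=1$ and to consider

$$L^*=\sum_{k=1}^N\log p(x_k)-N\sum_{i=1}^m\alpha_i .$$

If normalized weights are multiplied by $s>0$, then $L^*=L+N(\log s-s)$. Thus $L$ and $L^*$ have the same local maxima, and they agree as to strictness and nondegeneracy.

Let $E_i$ denote expectation under $p_i$, and set

$$w_{ik}=\frac{p_i(x_k)}{Np(x_k)}=\frac{r_{ik}}{N\alpha_i},\qquad d_{ik}^2=(x_k-\mu_i)^T\Sigma_i^{-1}(x_k-\mu_i).$$

By a *quadratic* we mean a polynomial of degree at most 2. Replacing each $\alpha_ip_i$ by $\alpha_ip_ie^{q_i}$, with small quadratics $q_i$, gives local coordinates on the parameter space. In these coordinates the likelihood equations are

$$\sum_k w_{ik}\,q(x_k)=E_i\,q\qquad\text{for every } i \text{ and every quadratic } q, \tag{2}$$

and the Hessian of $L^*$ is

$$H(q)=\sum_k\Big[\sum_i r_{ik}q_i(x_k)^2-\Big(\sum_i r_{ik}q_i(x_k)\Big)^2\Big]-N\sum_i\alpha_iE_i\,q_i^2. \tag{3}$$

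Suppose we are at a local maximum, and let $y$ be a sample value. Take $q_j=0$ for $j\ne i$ and $q_i=z^2-1$. Here $z$ is affine, is standard normal under $p_i$, and is chosen so that $z(y)^2=(y-\mu_i)^T\Sigma_i^{-1}(y-\mu_i)$. Then $H(q)\le0$ gives

$$\sum_{k:\,x_k=y} w_{ik}(1-r_{ik})(d_{ik}^2-1)^2\le2. \tag{4}$$

If all the $q_i$ are affine, then (2) applies to $q_i^2$. At a solution of (1) we then have

$$H(q)=-\sum_k\Big(\sum_i r_{ik}q_i(x_k)\Big)^2 .$$

This is Walker's identity, with the weights included. It already shows that a nondegenerate maximum requires $N_0\ge m(n+1)$. To treat degenerate maxima we perturb $L^*$ in a way that preserves the identity, and we allow constraints on the covariances at the same time.

Let $\mathcal A$ be an affine space of $m$-tuples of symmetric $n\times n$ matrices which contains a tuple of positive-definite matrices. The *model* $\mathcal A$ requires that $(\Sigma_1^{-1},\dots,\Sigma_m^{-1})\in\mathcal A$. Its parameter set $\Theta$, with unnormalized positive weights, is open in an affine space. When no model is mentioned, the covariances are unrestricted.

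Let $\mathcal A^\perp$ be the space of symmetric tuples $(B_i)$ for which $\sum_i\operatorname{tr}(B_i\Lambda_i)$ is constant over $(\Lambda_i)\in\mathcal A$. Write $\nu(B)$ for the number of nonnegative eigenvalues of $B$, and define

$$t(\mathcal A)=\min_{(B_i)\in\mathcal A^\perp}\ \sum_{i=1}^m\nu(B_i).$$

For unrestricted covariances, $\mathcal A^\perp=0$ and $t(\mathcal A)=mn$.

Call a smooth function $u(\mu,\Sigma)$ *caloric* if

$$\frac{d}{ds}u(\mu,\Sigma+sW)\Big|_{s=0}=\tfrac12\operatorname{tr}\big(W\,\nabla_\mu^2u\big)\qquad\text{for every symmetric } W. \tag{5}$$

The normal density at a fixed point is caloric. This is the classical heat equation, whose effect on rates of estimation in mixtures is studied in [13]. The constants, the entries of $\mu$, and the entries of $\Sigma+\mu\mu^T$ are also caloric. A *caloric sum* is a function $\sum_i\alpha_iu_i(\mu_i,\Sigma_i)$ on $\Theta$ with every $u_i$ caloric. In particular, $p(x_k)$ and all linear functions of the weights are caloric sums.

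The following maximum principle is the main step. Its proof uses the familiar device of a small linear perturbation. The essential point is that the perturbation be linear in the *moments* of the components.

**Lemma 1:** *Let $G=\Phi(U_1,\dots,U_J)+U_0$, where $\Phi$ is smooth and $U_0,\dots,U_J$ are caloric sums. Suppose that $\max_KG>\max_{\partial K}G$ for some compact $K\subset\Theta$. Then there are a point of $K$ and subspaces $V_i\subseteq\mathbb R^n$, with $\sum_i\dim V_i\ge t(\mathcal A)$, such that the differential of $(U_1,\dots,U_J)$ at that point is injective on the directions*

$$\delta\alpha\in\mathbb R^m,\qquad \delta\mu_i\in V_i,\qquad \delta\Sigma_i=0 .$$

*In particular, $J\ge m+t(\mathcal A)$.*

**Proof:** The map

$$M(\theta)=\big(\alpha_i,\ \alpha_i\mu_i,\ \alpha_i(\Sigma_i+\mu_i\mu_i^T)\big)_{i=1,\dots,m}$$

has a smooth left inverse, so it embeds $\Theta$ in a Euclidean space. By Sard's theorem [10, Chapter 1, §7], all critical points of $G_b=G+\langle b,M\rangle$ are nondegenerate for almost every $b$. Choose such a $b$ so small that the maximum of $G_b$ over $K$ is attained at an interior point $\theta$. The Hessian of $G_b$ at $\theta$ is negative-definite.

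Let $c_j$ be the value of $\partial_j\Phi$ at $\theta$. Since $\langle b,M\rangle$ is a caloric sum, we can write

$$U_0+\langle b,M\rangle+\sum_{j=1}^Jc_jU_j=\sum_i\alpha_iu_i(\mu_i,\Sigma_i)$$

with each $u_i$ caloric. At $\theta$ this function has the same differential as $G_b$, namely zero. Varying the means gives $\nabla_\mu u_i=0$.

Put $A_i=\nabla_\mu^2u_i$. A variation $(\Delta_i)$ of the inverse covariances along $\mathcal A$ has $\delta\Sigma_i=-\Sigma_i\Delta_i\Sigma_i$. Hence (5) gives

$$\sum_i\operatorname{tr}(\alpha_i\Sigma_iA_i\Sigma_i\,\Delta_i)=0,$$

that is, $(\alpha_i\Sigma_iA_i\Sigma_i)\in\mathcal A^\perp$. Let $V_i$ be spanned by the eigenvectors of $A_i$ with nonnegative eigenvalues. By Sylvester's law of inertia, $\sum_i\dim V_i\ge t(\mathcal A)$.

Now move from $\theta$ along a line with $\delta\alpha_i=a_i$, $\delta\mu_i=v_i\in V_i$, and fixed covariances. Let $U'$ be the derivative of $(U_1,\dots,U_J)$ along this line. The second derivative of $G_b$ is

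$$U'^{\,T}(\nabla^2\Phi)\,U'+\sum_i\big(2a_i\,v_i^T\nabla_\mu u_i+\alpha_i\,v_i^TA_iv_i\big).$$

If $U'=0$, this is nonnegative. Negative-definiteness then forces $a=0$ and $v=0$, which proves the lemma.

## 3. Conditions on the sample size.

A *labeled sample* is one in which each $x_k$ is assigned to a component $i(k)$. Its log-likelihood is $L_c=\sum_k\log\big(\alpha_{i(k)}p_{i(k)}(x_k)\big)$.

**Theorem 1:** *For any model $\mathcal A$ and any positive integer $N$, the following are equivalent.*

*(a) $N\ge m+t(\mathcal A)$.*

*(b) For some labeled sample of size $N$, $L_c$ attains its maximum.*

*(c) For a nonempty open set of samples of size $N$, $L$ has a nondegenerate local maximum.*

*(d) For some sample, of any size, with at most $N$ distinct values, $L$ has a strict local maximum.*

*Moreover, if a sample has $N_0<m+t(\mathcal A)$, then the maximum of $L$ over any compact set of parameters is attained on the boundary of that set.*

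**Proof:** The function $L^*$ has the form in Lemma 1. The $U_j$ are the values of $p$ at the $N_0$ distinct observations, and $U_0$ is a multiple of $\sum\alpha_i$.

Suppose the maximum of $L$ over a compact set exceeds its maximum over the boundary. Multiply the weights by all $s\in[\frac12,2]$. This gives a compact subset of $\Theta$ on which $L^*$ has the same property, so $N_0\ge m+t(\mathcal A)$. This proves the last assertion. Applied to a small ball, it shows that (d) implies (a).

Assume (a). Choose $(B_i)\in\mathcal A^\perp$ attaining $t(\mathcal A)$, and let $W_i$ be spanned by the eigenvectors of $B_i$ with nonnegative eigenvalues. Assign to component $i$ a set of $\dim W_i+1$ points that affinely span $W_i$. Add arbitrary labeled points until there are $N$.

Let class $i$ have $N_i$ points, and let $S_i$ be its matrix of sums of squares and products about its mean. The best weights are $N_i/N$ and the best means are the class means. It remains to maximize

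$$\sum_i\big(N_i\log|\Lambda_i|-\operatorname{tr}(S_i\Lambda_i)\big)$$

over the positive-definite tuples in $\mathcal A$. Replacing $S_i$ by $S_i-\epsilon B_i$ changes this function only by a constant. Since $S_i$ dominates a positive multiple of the projection onto $W_i$, the matrix $S_i-\epsilon B_i$ is positive-definite for small $\epsilon>0$. The superlevel sets are therefore compact, and (b) follows.

Assume (b). No class is empty, since otherwise $L_c$ could be increased by reducing its weight. At the maximum, the Hessian of $L_c$ is block-diagonal in the weights, means, and inverse covariances, and each block is negative-definite.

Fix a unit vector $e$, and translate both class $i$ and $\mu_i$ by $i\,s\,e$. This leaves $L_c$ unchanged. Let $s\to\infty$. For $j\neq i(k)$, the value $p_j(x_k)$ and its first two derivatives in the parameters tend to zero, uniformly near the maximum. Thus $L\to L_c$ in $C^2$ there, and $L$ has a nondegenerate local maximum for large $s$. It persists under small changes of the sample, so (c) holds. Finally, (c) implies (d), and the proof is complete.

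Some values of the threshold are as follows.

| Covariances | $m+t(\mathcal A)$ |
|---|---|
| unrestricted | $m(n+1)$ |
| known | $m$ |
| equal, otherwise unrestricted | $m+n$ |
| separately spherical, or separately diagonal | $2m$ |

The second line is the local counterpart of Lindsay's bound.

In the third line, $\mathcal A^\perp$ is given by $\sum B_i=0$. The negative eigenspaces of the $B_i$ then intersect trivially, so $t\ge n$. Equality holds for $B_1=(m-1)I$ and $B_2=\dots=B_m=-I$.

In the fourth line each $B_i$ has trace zero, so $\nu(B_i)\ge1$. Equality holds for the matrix with zeros on the diagonal and ones elsewhere.

Whenever the components are constrained separately, $t$ is additive. In particular, the threshold for a mixture of Gaussian graphical models is the sum of the thresholds of its components with unknown means, in the weak sense of [9].

For unrestricted covariances, Lemma 1 also gives a condition on the individual sample.

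**Corollary 1:** *If $L$ has a strict local maximum, then the distinct sample values include $m$ disjoint sets, each consisting of $n+1$ affinely independent points.*

**Proof:** Here every $V_i$ in Lemma 1 equals $\mathbb R^n$. The derivative of $p(y)$ in the weights and means is $\sum_ip_i(y)\ell_i(y)$, where the $\ell_i$ are arbitrary affine functions. So, at some parameter value, the matrix with one row

$$\big(p_1(y)(1,y^T),\ \dots,\ p_m(y)(1,y^T)\big)$$

for each distinct value $y$ has a nonzero minor of order $m(n+1)$. Expand this minor by Laplace's rule along its $m$ blocks of columns. Any nonzero term supplies the required sets.

In practice one often imposes a lower bound on the covariances. The next statement says that at least $m(n+1)-N_0$ eigenvalues must then lie on the bound.

**Corollary 2:** *Let $\Sigma_0$ be positive-definite. At a strict local maximum of $L$ subject to $\Sigma_i\ge\Sigma_0$ for all $i$,*

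$$\sum_{i=1}^m\big(1+\operatorname{rank}(\Sigma_i-\Sigma_0)\big)\le N_0 .$$

**Proof:** Let $W_i$ be the range of $\Sigma_0^{-1}-\Sigma_i^{-1}$; its dimension is the rank in question. Let $\mathcal A$ consist of the tuples $(\Sigma_0^{-1}-P_i)$, with $P_i$ symmetric and with range in $W_i$. Near the maximum, this model satisfies the constraints. If $(B_i)\in\mathcal A^\perp$, then the quadratic form of $B_i$ vanishes on $W_i$, so $\nu(B_i)\ge\dim W_i$. Theorem 1 now applies.

We turn to local maxima which need not be strict. From here on the covariances are unrestricted.

**Theorem 2:** *At any local maximum of $L$,*

$$N_0\ge mn+\rho,$$

*where $\rho$ is the rank of the $m\times N$ matrix $(p_i(x_k))$. Furthermore, $N_0\ge m(n+1)$ in each of the following cases:*

*(i) $m=2$ and the components are distinct;*

*(ii) $n=1$ and the components are distinct;*

*(iii) $n\ge4m+3$.*

**Proof:** Mark quantities at the maximum with a hat. Let $P$ be the orthogonal projection of $\mathbb R^m$ onto the space

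$$\Big\{c:\ \sum_ic_i\,\hat p_i(x_k)=0\ \text{ for all }k\Big\},$$

which has dimension $m-\rho$. The function

$$G=L^*-\sum_k\big(p(x_k)-\hat p(x_k)\big)^2-|P(\alpha-\hat\alpha)|^2$$

has the form in Lemma 1 with $J=N_0+m-\rho$. The first assertion will follow if the local maximum of $G$ at $\hat\theta$ is strict.

Suppose it is not. By the curve selection lemma [18], a nonconstant analytic arc through $\hat\theta$ lies in the analytic set $\{G=G(\hat\theta)\}$. Near $\hat\theta$, both penalties vanish on this arc, and each of its points is a local maximum of $L^*$. Thus (1) holds along the arc with the values $p(x_k)$ constant.

Lemma 2 of the appendix shows that all $\mu_i$ and $\Sigma_i$ are then constant. It follows that $\alpha-\hat\alpha$ lies in both the range and the kernel of $P$. So the arc is constant, a contradiction.

In case (i), $\rho=1$ would make $(w_{1k})$ and $(w_{2k})$ proportional, and hence equal. By (2), the components would coincide. So $\rho=2$.

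In case (ii), we use the fact that a nontrivial linear combination of $j$ distinct univariate normal densities has at most $2j-2$ zeros. This is proved in [15] for distinct variances. The general case follows by perturbation. Adding a small multiple of one of the densities, with a suitable sign, produces at least as many sign changes as any given finite number of zeros. These sign changes survive a small change of the variances.

If $\rho<m$, some nontrivial combination of $\rho+1$ components vanishes on the sample. Then $N_0\le2\rho<m+\rho$, contrary to the first assertion. So $\rho=m$.

In case (iii), suppose that $N_0<m(n+1)$. Assume that some component $i$ has $r_{ik}\le\frac12$ for all $k$. Then (2), the Cauchy–Schwarz inequality, and (4) give

$$(n-1)^2=\Big(\sum_kw_{ik}(d_{ik}^2-1)\Big)^2\le\sum_kw_{ik}(d_{ik}^2-1)^2\le4N_0<4m(n+1).$$

This is false for $n\ge4m+3$. So each $i$ has an index $k(i)$ with $r_{i,k(i)}>\frac12$. The matrix $(r_{j,k(i)})$ has column sums 1 and is therefore strictly diagonally dominant. Hence $\rho=m$, and the first assertion contradicts $N_0<m(n+1)$. This completes the proof.

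## 4. The probability that an estimate exists.

Suppose that the sample has an everywhere positive density. By Theorem 1, a strict local maximum exists with positive probability exactly when $N\ge m(n+1)$. For $m=1$ this probability is then 1. The next theorem shows that for $m\ge2$ it is less than 1 for every $N$. Hennig [12] studied the breakdown caused by outliers when the variances are bounded below. Without such a bound, the estimate ceases to exist.

**Theorem 3:** *Let $m\ge2$ and $N\ge n+2$. Let $a_1,\dots,a_{N-1}\in\mathbb R^n$ be such that any $n+1$ of them are affinely independent. Let $e$ be a unit vector parallel to no hyperplane through $n$ of them. Then there is an $\epsilon>0$ such that $L$ has no local maximum, strict or otherwise, whenever*

$$|x_k-a_k|<\epsilon\ \ (k<N),\qquad |x_N|>1/\epsilon,\qquad \Big|\frac{x_N}{|x_N|}-e\Big|<\epsilon .$$

**Proof:** If not, there is a sequence of such samples, with $\epsilon\to0$, each having a local maximum. Pass to a subsequence along which all $\alpha_i$ and $w_{ik}$ converge. Say that component $i$ *retains* $k$ if $\lim w_{ik}>0$.

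Put $\tilde x_k=(1,x_k^T)^T$ and $M_i=\sum_kw_{ik}\tilde x_k\tilde x_k^T$. By (2), $M_i$ determines $\mu_i$ and $\Sigma_i$, and

$$h_{ik}:=w_{ik}\,\tilde x_k^TM_i^{-1}\tilde x_k=w_{ik}(1+d_{ik}^2).$$

For fixed $i$, these numbers are the diagonal entries of an orthogonal projection of rank $n+1$. So they lie in $[0,1]$ and sum to $n+1$. If $w_{ik}\to0$, then $r_{ik}\to0$, and (4) shows that $h_{ik}\to0$. Hence each component retains at least $n+1$ indices.

Apply to each sample the linear map that contracts the direction of $x_N$ by the factor $1/|x_N|$ and fixes its orthogonal complement. This carries local maxima to local maxima without changing $\alpha_i$ or $w_{ik}$. The transformed observations converge to

$$y_k=a_k-(e^Ta_k)e\quad(k<N),\qquad y_N=e .$$

By the choice of $e$, the point $y_N$ and any $n$ of the others are affinely independent. So if component $i$ retains $N$, its transformed covariance has a positive-definite limit. In the original coordinates, $|\Sigma_i|\to\infty$. At least one component $i$ does retain $N$, since $\sum_i\alpha_iw_{iN}=1/N$.

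We claim that every component retains $N$. Suppose that component $j$ does not. In the original coordinates,

$$(1-h_{jN})M_j\le\sum_{k<N}w_{jk}\tilde x_k\tilde x_k^T\le M_j,$$

so $M_j$ has a finite positive-definite limit. Since $w_{jk}\le1$, the values $p(x_k)\ge p_j(x_k)/N$ are then bounded away from zero for $k<N$. But $|\Sigma_i|\to\infty$, so $w_{ik}\to0$ for all $k<N$. Component $i$ would retain only one index, which is impossible. This proves the claim.

We now work with the limits in the transformed coordinates. All limiting components are nonsingular normal densities, although some limiting weights may vanish. Equation (2) still holds. Substitute $q_i/\sqrt{\alpha_i}$ in (3) and pass to the limit. The quadratic form

$$\sum_i\Big(\sum_kw_{ik}q_i(y_k)^2-E_i\,q_i^2\Big)-N\sum_k\Big(\sum_i\sqrt{\alpha_i}\,w_{ik}q_i(y_k)\Big)^2$$

is thus negative-semidefinite.

Let $\ell(y)=e^Ty$, which vanishes at $y_1,\dots,y_{N-1}$. Since $m\ge2$, there is a nonzero $\gamma\in\mathbb R^m$ with $\sum_i\sqrt{\alpha_i}\,w_{iN}\gamma_i=0$. By (2), the form vanishes at $(\gamma_i\ell)$, so this vector lies in its kernel. For an $i$ with $\gamma_i\ne0$, this says that

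$$w_{iN}\,q(y_N)=E_i(\ell q)\qquad\text{for every quadratic }q. \tag{6}$$

Suppose $n\ge2$. Choose a nonzero affine $z$ with $E_iz=E_i(\ell z)=0$. By (6), $z(y_N)=0$. Since $z$ and $\ell$ are independent under $p_i$, applying (6) to $z^2$ gives

$$0=(E_i\ell)(E_iz^2)=w_{iN}\,E_iz^2>0,$$

a contradiction.

Suppose $n=1$, and use $\ell$ as the coordinate. Component $j$ has mean $w_{jN}\in(0,1)$ and variance $w_{jN}(1-w_{jN})$. With $q=\ell^2$, equation (6) gives $w_{iN}=\frac12$.

Put $\tau_j=\log\big(w_{jN}/(1-w_{jN})\big)$. Then $\log\big(p_j(1)/p_j(0)\big)=\sinh\tau_j$. The definition of $w_{jk}$ shows that

$$\tau_j-\sinh\tau_j=\log\frac{p(0)}{(N-1)\,p(1)}$$

for every $j$. The left side is strictly monotone in $\tau_j$, so all the $w_{jN}$ are equal. Their common value is $1/N$, which is less than $\frac12$. This contradiction completes the proof.

In high dimension, nevertheless, the probability of existence can pass from 0 to nearly 1 at a single observation. No separation of the true components is required. The maxima constructed below lie near arbitrary partitions of the sample, and we make no claim that they are good estimates. Lederman et al. [16] describe a similar abundance of fixed points for the $k$-means algorithm.

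**Theorem 4:** *Fix $m\ge2$, $a>0$, and $R>0$. There is a $c>0$ such that the following holds for all large $n$. Let the observations be drawn independently from a normal mixture on $\mathbb R^n$ whose parameters satisfy*

$$\alpha_j^o\ge a,\qquad |\mu_j^o|\le R\sqrt n,\qquad I\le\Sigma_j^o\le2I .$$

*If $m(n+1)\le N\le e^{cn}$, then $L$ has a nondegenerate local maximum with probability at least $1-e^{-cn}$. If $N=m(n+1)$, then with at least this probability it has at least $\frac12N!/((n+1)!)^m$ of them, the components being ordered.*

**Proof:** Fix a partition of the indices into groups $G_1,\dots,G_{m-1}$ of size $n+1$ and a remaining group $G_m$. Let $\alpha_i=|G_i|/N$, and let $\mu_i$ and $\Sigma_i$ be the sample mean and covariance of group $i$. Put

$$f_{ik}=\log\big((2\pi)^{n/2}p_i(x_k)\big)=-\tfrac12\log|\Sigma_i|-\tfrac12d_{ik}^2 .$$

Assume that $N\le e^{n/1000}$. We shall establish

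$$1+d_{jk}^2\le e^{n/100}\ \ \text{for all } j,k,\qquad\quad f_{ik}-f_{jk}\ge n/10\ \ \text{for } k\in G_i,\ j\ne i. \tag{7}$$

These inequalities give $1-r_{ik}\le Ne^{-n/10}$ for $k\in G_i$. For large $n$, Lemma 3 of the appendix then yields a nondegenerate local maximum.

We use $O(mN)$ estimates below. Each fails with probability at most $e^{-c_1n}$ for large $n$. The constants $c_1$ and $C$ depend only on $m$, $a$, and $R$. The *source* of an observation is the true component from which it was drawn.

*Distances.* Gaussian concentration gives $|x_k|^2\le Cn$. Select $n+1$ points of a group. Each lies at distance at least $\delta=e^{-n/1000}$ from the hyperplane through the others, except with probability at most $\delta$. Their barycentric coordinate functions then have gradients of length at most $1/\delta$.

For a unit vector $v$, expand $v^T(x-\mu_j)$ in these functions and take gradients. This gives

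$$1\le\delta^{-1}\big((n+1)N\,v^T\Sigma_jv\big)^{1/2}.$$

The first part of (7) follows.

*The density of a point under another group.* Let $\psi$ be any density determined by the observations other than $x_k$, and let $p^o$ be the density of the source of $x_k$. The ratio $\psi(x_k)/p^o(x_k)$ has expectation 1. By Markov's inequality and concentration of $\chi_n^2$,

$$\log\big((2\pi)^{n/2}\psi(x_k)\big)\le-0.48\,n .$$

For $k\notin G_j$, apply this to $p_j$ and to the normal density with mean $\mu_j$ and covariance $2\Sigma_j$. Since $\frac12\log2<0.48$, we obtain

$$f_{jk}\le-0.48\,n\qquad\text{and}\qquad f_{jk}\le-\tfrac14d_{jk}^2 . \tag{8}$$

*Points of the small groups.* Let $\Sigma^o$ be the covariance of the true mixture, so that $|\Sigma^o|\le2^n(1+R^2n)^{1/a}$. For $i<m$, expand the squared determinant of the matrix with rows $(1,x_k^T)$, $k\in G_i$. This gives

$$E\,|\Sigma_i|=\frac{n!}{(n+1)^n}\,|\Sigma^o| .$$

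By Markov's inequality, $\log|\Sigma_i|\le(\log2-0.99)n$. Also $d_{ik}^2=n$ for every $k\in G_i$, because the group has exactly $n+1$ points. Hence $f_{ik}\ge-0.36\,n$. With (8), this proves the second part of (7) for $i<m$.

*Points of the last group.* We first show that $f_{mk}\ge-Cn$ for $k\in G_m$. The bound on the $|x_k|$ gives $\operatorname{tr}\Sigma_m\le Cn$, so $\log|\Sigma_m|\le Cn$. It remains to bound $d_{mk}^2$ by $Cn$.

If $|G_m|\le101n/a$, use $1+d_{mk}^2\le|G_m|$. Otherwise, some source contributes $s\ge a|G_m|>101n$ points to $G_m$. Their centered matrix of sums of squares and products is Wishart, with least eigenvalue at least $(s-1)/4$ by [5, Theorem II.13]. Thus $\Sigma_m\ge(a/5)I$, and again $d_{mk}^2\le Cn$.

By (8), it now suffices to show that $d_{jk}^2\ge C'n$ for $k\in G_m$ and $j<m$, where $C'$ is any prescribed constant. The $n+2$ points indexed by $G_j\cup\{k\}$ have an affine dependence $\sum_l\lambda_l(1,x_l^T)=0$, almost surely unique up to scale. Normalize it to $|\lambda|=1$ and give it a random sign. If $b$ is the vector of barycentric coordinates of $x_k$ with respect to group $j$, then

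$$1+d_{jk}^2=(n+1)|b|^2=(n+1)(\lambda_k^{-2}-1).$$

Condition on the sources. Let $T\subseteq G_j\cup\{k\}$ index the points with the same source as $x_k$. By Hoeffding's inequality we may assume $|T|\ge an/2$. The joint law of these points is unchanged when they are mixed by an orthogonal transformation of $\mathbb R^T$ that fixes the vector of ones. Such a transformation acts in the same way on $(\lambda_l)_{l\in T}$. Consequently,

$$|\lambda_k|\le|T|^{-1/2}+|\omega_k|,$$

where $\omega$ is uniform on the unit sphere of the hyperplane orthogonal to the vector of ones. By concentration on the sphere, $|\lambda_k|$ is less than any prescribed positive constant, except with exponentially small probability. This completes the proof of (7).

If $c$ is small enough, the fixed partition therefore produces a nondegenerate local maximum except with probability at most $\frac12e^{-cn}$.

When $N=m(n+1)$, the same bound holds for each of the $N!/((n+1)!)^m$ ordered partitions into equal groups. By Markov's inequality, at least half of them succeed, with probability at least $1-e^{-cn}$. The resulting maxima are distinct, since each has $r_{ik}>\frac12$ exactly when $k\in G_i$. The theorem is proved.

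## Appendix

We prove the two auxiliary lemmas used above. The first adapts an argument introduced by H. Wang to show that normal mixtures have finitely many modes; see the account and extension by Okuno [19].

It uses the following theorem of Ax [2]. Let $g_1,\dots,g_d$, with $d\ge1$, be analytic germs in one variable that are linearly independent over $\mathbb Q$ modulo constants. Then $\mathbb C(g_1,\dots,g_d,e^{g_1},\dots,e^{g_d})$ has transcendence degree at least $d+1$ over $\mathbb C$.

**Lemma 2:** *Along an analytic arc of solutions of (1) on which every $p(x_k)$ is constant, every $\mu_i$ and $\Sigma_i$ is constant.*

**Proof:** Fix $i$, and regard $g_k=-\frac12d_{ik}^2$ as a function on the arc. By (1), $\mu_i$ and $\Sigma_i$ are the mean and covariance of the sample under weights proportional to $e^{g_k}/p(x_k)$. So $\mu_i$, $\Sigma_i$, and all the $g_k$ are rational functions of $e^{g_1},\dots,e^{g_N}$ with constant coefficients.

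After renumbering, let $g_1,\dots,g_d$ be a maximal subfamily that is linearly independent over $\mathbb Q$ modulo constants. Every $e^{g_k}$ is algebraic over $\mathbb C(e^{g_1},\dots,e^{g_d})$, and hence so is every $g_k$. The field in Ax's theorem thus has transcendence degree at most $d$, which forces $d=0$. All the $g_k$ are constant, and so are $\mu_i$ and $\Sigma_i$.

**Lemma 3:** *Partition the indices into groups $G_1,\dots,G_m$. Let $\alpha_i=|G_i|/N$, and let $\mu_i$ and $\Sigma_i$ be the sample mean and covariance of group $i$, with $\Sigma_i$ nonsingular. Suppose that $1+d_{ik}^2\le D$ for all $i$ and $k$, and that*

$$1-r_{ik}\le\eta\le\frac1{1000\,ND^2}\qquad\text{for }k\in G_i .$$

*Then $L$ has a nondegenerate local maximum at which $r_{ik}>\frac12$ for all $k\in G_i$.*

**Proof:** Use the coordinates $\alpha_ip_ie^{q_i}$ of Section 2, with the norm $\|q\|^2=\sum_iE_i\,q_i^2$. In terms of $z=\Sigma_i^{-1/2}(x-\mu_i)$, write

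$$q_i=a+b^Tz+\operatorname{tr}\big(W(zz^T-I)\big),\qquad E_i\,q_i^2=a^2+|b|^2+2\operatorname{tr}W^2,$$

with $W$ symmetric. The average of $d_{ik}^2$ over $G_i$ is $n$, so $D\ge n+1$. The Cauchy–Schwarz inequality then gives

$$|q_i(x_k)|\le\big(1+\tfrac12d_{ik}^4+\tfrac12n\big)^{1/2}\|q\|\le D\|q\| .$$

Consider the ball $\|q\|\le\sigma=1/(18D)$. There the eigenvalues of $W$ are less than $\frac12$, so each $p_ie^{q_i}$ is a multiple of a normal density. Each $r_{jk}$ grows by a factor of at most $e^{1/9}$, so $1-r_{ik}\le2\eta$ for $k\in G_i$ throughout the ball.

We bound the Hessian (3) at a point $q$ of the ball, in a direction $q'$. Its first term is a sum of $N$ variances, and is at most $8N\eta D^2\|q'\|^2$. Its second term is $-\sum_i|G_i|\,E_i(q_i'^{\,2}e^{q_i})$.

For a quadratic in normal variables, the $L^4$ norm is at most three times the $L^2$ norm [14, Chapter 5]. Using $e^{q_i}\ge1+q_i$, we obtain

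$$E_i(q_i'^{\,2}e^{q_i})\ge(1-9\|q\|)\,E_i\,q_i'^{\,2}\ge\tfrac12E_i\,q_i'^{\,2}.$$

Thus the Hessian is at most $-\frac14\|q'\|^2$ on the ball.

Since $|G_i|E_i\,q_i'=\sum_{k\in G_i}q_i'(x_k)$, the derivative of $L^*$ at $q=0$ in the direction $q'$ is

$$\sum_i\sum_{k\in G_i}\sum_{j\ne i}r_{jk}\big(q_j'(x_k)-q_i'(x_k)\big)\le2N\eta D\|q'\|\le\frac{\|q'\|}{500D}.$$

On the boundary of the ball, therefore,

$$L^*(q)-L^*(0)\le\frac{\sigma}{500D}-\frac{\sigma^2}8<0 .$$

The maximum over the ball is interior and nondegenerate, and the lemma is proved.
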